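# Prior Distributions for the Top of a Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In many ranking problems only the first few units will be used. Their observations lie where the data run out, so their order depends on the part of the prior that is hardest to estimate. We show that the top of the ranking can nevertheless be learned. We rank each unit by its smallest posterior mean over the priors compatible with the data, with a safeguard for isolated observations.

Suppose the errors are normal, with unequal standard errors in a fixed range. Then with probability tending to one, this ranking has exactly the same first $n^\gamma$ places as the ranking under the true prior, for some $\gamma>0$. This holds for every non-degenerate prior that is bounded above, or has a normal upper tail on the logarithmic scale. The same rule recovers any fixed number of places for log-concave and heavy-tailed priors outside a narrow window around the exponential tail. At the exponential tail, no rule can do so uniformly. For all log-concave priors, with no restriction on the standard errors or the length of the list, the rule loses $O(\log\log n)$ prior standard deviations per selected unit.

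By contrast, the non-parametric maximum likelihood prior can lose a fixed fraction of the value of the best unit, even with a normal true prior and just two standard errors.

**Keywords:** Empirical Bayes; posterior mean ranking; choice of prior; selection of the best; non-parametric maximum likelihood

## 1 Introduction

Suppose that many genes, treatments or advertisements have been measured with unequal precision, and that only a handful can be followed up. If the distribution of the true values were known, we would maximise the expected value of our selection by ranking on posterior means. We call this the *oracle ranking*. We ask whether its first few places can be found when the distribution is unknown.

An example shows the difficulty. Let the true values be standard normal. Let $n$ units have standard error 2, and let $n^a$ further units have standard error 1, where $a<1$. The largest estimate comes from a noisy unit, whose posterior mean is about $\sqrt{0.4\log n}$. The best precise unit has posterior mean about $\sqrt{a\log n}$, so it should win when $a>0.4$. To make this comparison, we must know how far to shrink the largest of $n$ observations. Shrinkage is determined by the logarithmic derivative of the marginal density (Efron, 2011), and near the largest observation there are almost no data from which to estimate it.

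Selection of the best unit goes back to Bechhofer (1954). Henderson and Newton (2016) and Gu and Koenker (2023) give empirical Bayes treatments. Kenney, He and Gu (2016) asked which prior should be used to rank the upper tail. They showed that a light-tailed parametric prior can do badly there, and recommended an exponential prior. They also proved that the non-parametric maximum likelihood estimate (NPMLE) of the prior puts mass near every observation, which limits how far it can shrink. They argued from consistency that its ranking should be optimal in large samples, while noting that its support is sparse in the tail. Kenney (2019) proved consistency of Bayesian rankings when the standard errors tend to zero.

The later theory mainly concerns the bulk of the list. For light-tailed priors and comparable standard errors, the total squared error of the NPMLE posterior means is at most a power of $\log n$ (Jiang and Zhang, 2009; Jiang, 2020; Soloff, Guntuboyina and Sen, 2021). Such bounds control selection loss (Chen, 2026), giving $(\log n)^C/\sqrt k$ per unit when $k$ units are selected. For $k=1$ this exceeds the whole value of the winner. Coey and Hung (2022) obtain faster rates when a fixed fraction of the units is selected.

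For a single winner, Azizzadenesheli et al. (2023) show that ranking by the estimate minus a multiple of its standard error can be arbitrarily bad. They give a constant-factor approximation when enough of the standard errors are small.

The aim of this paper is to reproduce the oracle's first places exactly. This is possible because the uncertainty at the edge of the data is one-sided. The data cannot exclude a tiny atom of the prior near the largest observation, so they cannot bound its posterior mean closely from above. However, positivity of the prior lets us extrapolate a *lower* bound from the region where data are plentiful, and this bound turns out to be polynomially accurate. We should therefore use the prior that shrinks most, among those that fit the counts in the tail. The NPMLE sometimes fits the tiny atom, and then it picks the wrong winner.

Several ingredients have earlier sources. Optimising a posterior mean over a confidence set of priors is the $F$-localisation of Ignatiadis and Wager (2022). Petrou-Zeniou (2026) uses simultaneous bounds on posterior means to make confidence statements about oracle selections. Donoho (1988) studied functionals that admit only one-sided inference. Our extrapolation lemma combines one-sided polynomial bounds from the moment problem (Karlin and Studden, 1966) with stable extrapolation of analytic functions (see Demanet and Townsend, 2019). Our contributions are the sharpness of the lower bound at the extreme observations, its consequences for ranking, and the failure of the NPMLE there.

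Section 2 defines the ranking and states its guarantees. Section 3 gives the two facts about ranking thresholds behind the main theorem. Section 4 treats the NPMLE, and Section 5 concludes. Proofs are in the appendices.

## 2 Theory

### 2.1 Posterior means and loss

We observe $X_i=\theta_i+\sigma_iZ_i$ for $i=1,\dots,n$, where $n\ge3$. The $\theta_i$ are drawn from the *true prior* $G$, the $Z_i$ are standard normal, all of these are independent, and the $\sigma_i>0$ are known. Throughout, $\ell=\log n$, $\bar G(\theta)=G((\theta,\infty))$, and $\phi_\sigma$ is the $N(0,\sigma^2)$ density, with $\phi=\phi_1$.

For an *estimating prior* $H$, let $P_{H,\sigma}$ be the marginal law of an observation with standard error $\sigma$. Write $f_{H,\sigma}$ for its density and $S_{H,\sigma}$ for its survival function. The posterior mean is
$$m_{H,\sigma}(x)=x-\sigma^2\lambda_{H,\sigma}(x),\qquad \lambda_{H,\sigma}=-f'_{H,\sigma}/f_{H,\sigma}.$$
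An omitted prior is $G$, and we omit $\sigma$ when it is clear.

The oracle ranks by $M_i=m_{G,\sigma_i}(X_i)$. Let $J_k^*$ be its first $k$ units, and let $J_k$ be those of another rule. When $G$ has a mean, the *regret* per selected unit is
$$R_k=\frac1k\,\mathbb E\Big(\sum_{i\in J_k^*}\theta_i-\sum_{i\in J_k}\theta_i\Big)=\frac1k\,\mathbb E\Big(\sum_{i\in J_k^*}M_i-\sum_{i\in J_k}M_i\Big).$$

### 2.2 Lower posterior means

Any unit at least as precise as unit $i$ gives a draw from $P_{G,\sigma_i}$ once noise is added to it. Let $n_i=\#\{j:\sigma_j\le\sigma_i\}$, and note that $\sum_i1/n_i\le1+\ell$. For an interval $I$, define the pooled count
$$N_i(I)=\sum_{j:\sigma_j\le\sigma_i}\mathbb P\Big(X_j+\sqrt{\sigma_i^2-\sigma_j^2}\,Z\in I\,\Big|\,X_j\Big),$$
where $Z$ is a fresh standard normal variable. Its expectation is $n_iP_{G,\sigma_i}(I)$.

Put $\kappa=2\sqrt\ell+2$. Let $\mathcal H$ be the set of all priors $H$ such that
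$$\Big|\sqrt{n_iP_{H,\sigma_i}(I)}-\sqrt{N_i(I)}\Big|\le\kappa\quad\text{for every $i$ and every interval $I$}.$$
These constraints are linear in $H$.

They allow a few isolated observations to be ignored altogether, so we also limit the shrinkage of such observations. Let $d_i$ be the least integer $d\ge4\sqrt{\log\ell}$ for which
$$\min\Big\{n_i,\ \Big(\sqrt{N_i([X_i-d\sigma_i,\infty))}+\kappa\Big)^2\Big\}\le e^{d^2/4}.$$
The *lower posterior mean* of unit $i$ is
$$L_i=\max\Big\{\inf_{H\in\mathcal H}m_{H,\sigma_i}(X_i),\ X_i-d_i\sigma_i\Big\},$$
with the first term omitted if $\mathcal H$ is empty. We rank by $L_i$. The same rule is used in all three theorems of this section, and it needs no information about $G$.

The first theorem makes no assumption on the prior or the standard errors.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every $G$ and all $\sigma_1,\dots,\sigma_n$, there is an event $\mathcal E$ of probability at least $1-C\ell^{-3}$ with the following properties.*

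*(i) On $\mathcal E$, we have $G\in\mathcal H$ and $L_i\le M_i$ for all $i$.*

*(ii) For every level $\xi\in\mathbb R$ and every $0<\varepsilon\le1$,*
$$\mathbb E\big[1_{\mathcal E}\,\#\{i:M_i>\xi,\ L_i<\xi-\varepsilon\sigma_i\}\big]\le C(\ell/\varepsilon)^6.$$

### 2.3 Agreement with the oracle

The exceptional units in Theorem 2.1(ii) could be precisely the best ones. Our main theorem shows that, for broad classes of priors, they are not. When $G$ has a density $g$, we write $h=g/\bar G$ for its hazard rate.

**Theorem 2.2.** *Fix $G$ and $0<\sigma_-\le\sigma_+<\infty$. For each $n$, let the standard errors be arbitrary numbers in $[\sigma_-,\sigma_+]$. Consider the following cases, where limits are as $\theta\to\infty$.*

*(a) $G$ is not a point mass, and $-\theta^{-2}\log\bar G(\theta)$ has a limit in $(0,\infty]$. Put $\Lambda=\sqrt\ell$.*

*(b) $G$ has a log-concave density, is unbounded above, and $h(\theta)/\sqrt{\log\theta}\to\infty$. Put $\Lambda=\ell/(\sqrt\ell+q_n)$, where $\bar G(q_n)=1/n$.*

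*(c) $G$ has a density, is unbounded above, and $h(\theta)\sqrt{\log\theta}\to0$.*

*In cases (a) and (b), $\Lambda^2/\log\ell\to\infty$, and there is $\gamma>0$ such that the following holds with probability tending to one. The ranking by $L_i$ and the oracle ranking have the same units, in the same order, in their first $\lfloor e^{\gamma\Lambda^2}\rfloor$ places, and each of these units satisfies*
$$0\le M_i-L_i\le e^{-\gamma\Lambda^2}.$$
*In case (c), for each fixed $k$, the first $k$ places agree with probability tending to one.*

Case (a) has no smoothness or shape condition. It includes every non-degenerate prior that is bounded above, and every finite mixture of normal distributions. For these priors the first $n^\gamma$ places are recovered, and the posterior mean of the winner is estimated to within $n^{-\gamma}$.

Case (c) includes Pareto and log-normal priors. Together the three cases cover the Weibull tails $\exp(-\theta^\alpha)$ for every $\alpha\ne1$.

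### 2.4 Arbitrary standard errors and the exponential tail

If we ask for small regret in place of exact agreement, the standard errors can be left completely unrestricted.

**Theorem 2.3.** *There is an absolute constant $C$ such that, for every log-concave prior with standard deviation $\tau$, all $\sigma_1,\dots,\sigma_n$ and all $1\le k\le n$, the ranking by $L_i$ satisfies*
$$R_k\le C\tau\log\log n.$$

The oracle's gain over the prior mean can be of order $\tau\log n$. Whenever it is of larger order than $\tau\log\log n$, the rule obtains a fraction $1-o(1)$ of it.

The next proposition shows that Theorem 2.3 is sharp up to the factor $\log\log n$. It also shows that exact agreement cannot hold uniformly near an exponential prior.

**Proposition 2.4.** *Let $\lfloor n/2\rfloor$ units have standard error 1 and the rest have standard error 2. Let $G_0$ be the standard exponential distribution, and let $G_1$ be $G_0$ conditioned on $[0,\log n]$. There is $c>0$ such that, for all large $n$ and every ranking rule, under at least one of these priors the rule misses the oracle's winner with probability at least $c$ and has $R_1\ge c$.*

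## 3 Shapes of ranking thresholds

Kenney, He and Gu (2016) call a curve of constant posterior mean an *isotaxis*. For an improper exponential prior, the isotaxes are the lines $x=\xi+\lambda\sigma^2$. In general, their departure from straight lines is governed by the skewness of the posterior.

**Lemma 3.1.** *Let $\xi$ be interior to the convex hull of the support of $G$. Write the isotaxis $m_\sigma(x)=\xi$ as $x=\xi+\sigma^2\lambda$, where $\lambda$ depends on $p=\sigma^{-2}$. Then*
$$\frac{d\lambda}{dp}=\frac{\mu_3}{2\mu_2},$$
*where $\mu_2$ and $\mu_3$ are the central moments of the posterior. If $G$ is log-concave, then $\lambda$ changes by at most $C|1/\sigma-1/\sigma'|$ between standard errors $\sigma$ and $\sigma'$, where $C$ is absolute.*

Letting $\sigma'\to\infty$, we see that each isotaxis of a log-concave prior stays within $C$ standard errors of a straight line. This supports the use of an exponential prior at any one threshold. We use the lemma to show that strong shrinkage at one point of a high isotaxis forces strong shrinkage along all of it.

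Strong shrinkage at $x$ means that the marginal density rises steeply to the left of $x$. There are then many observations a little way to the left, even if there are none near $x$. The next lemma turns those observations into a bound at $x$ itself.

**Lemma 3.2.** *Let $\sigma=1$, fix $x$, and put $\xi=m_G(x)$. Let $D$ exceed a suitable absolute constant, and suppose that*
$$\mathbb E_G\big(e^{z(\theta-\xi)}\mid X=x\big)\le e^{6D^2}\qquad(-3D\le z\le D).$$
*Let $H$ be any prior such that $|f_H/f_G-1|\le e^{-120D^2}$ on $[x-3D/2,\,x-D/2]$. Then*

*(i) $m_H(x)\ge m_G(x)-e^{-D^2}$;*

*(ii) $\displaystyle\int_{\theta\le\xi+8D}\phi(x-\theta)\,dH(\theta)\le(1+e^{-D^2})f_G(x)$.*

There is no matching upper bound in (i). Suppose that $\lambda(x)$ is much larger than $D$, and mix into $G$ an atom at $x$ of mass $f_G(x)$. The hypothesis on $H$ still holds, but the posterior mean moves a fixed fraction of the way from $\xi$ to $x$.

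Thus the isotaxes of priors in $\mathcal H$ can lie far to the left of the true isotaxis, but hardly at all to its right. Their right-hand envelope recovers the true curve.

## 4 Non-parametric Prior

An NPMLE is any prior $\hat G$ that maximises $\prod_if_{H,\sigma_i}(X_i)$ over $H$. The example in the introduction is an instance of the following theorem.

**Theorem 4.1.** *Let $G=N(0,\tau^2)$ with $\tau>0$, and let $0<s<1$. There are $a\in(0,1)$ and $c>0$ such that the following holds when $\lfloor n^a\rfloor$ units have standard error $s$ and the rest have standard error 1.*

*For all large $n$, with probability at least $c$, the unit ranked first by NPMLE posterior mean has*
$$M_i\le\max_jM_j-c\sqrt{\log n}.$$
*In particular, this ranking has $R_1\ge c^2\sqrt{\log n}$.*

By rescaling, any two distinct standard errors will do. The oracle's winner has expected value at most $\tau\sqrt{2\log n}$, so a fixed fraction of that value is lost. In the same setting, Theorem 2.2 shows that lower posterior means recover the first $n^\gamma$ places exactly.

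The failure occurs when the largest noisy observation exceeds its usual position by a fixed number of typical spacings. This has probability bounded away from zero. If $\hat G$ shrank that observation by about the right amount, its likelihood could be increased by adding an atom much closer to the observation. So $\hat G$ must shrink it too little. Consistency of the NPMLE, even at a nearly parametric rate, does not make its ranking optimal at the top.

## 5 Conclusions and Future Work

The first places of the oracle ranking can be learned without a model for the tail of the prior. The appropriate estimating prior for each unit is the least favourable one that still fits the data. This is compatible with the warning of Kenney, He and Gu against light-tailed parametric priors, because here a light tail is admitted only when it matches the observed tail counts. At the very top of the list, shrinking too little is also a serious risk, and the NPMLE is exposed to it.

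### 5.1 Future Work

The agreement results are asymptotic. Our proof gives a small value of $\gamma$, and $\kappa$ is conservative, so calibration for realistic sample sizes remains to be done. We do not know the best $\gamma$, or whether the factor $\log\log n$ in Theorem 2.3 is needed. Theorem 2.2 does not cover all irregular tails, or hazard rates between $(\log\theta)^{-1/2}$ and $(\log\theta)^{1/2}$. The extrapolation also relies on normal errors far into the tail, and it would be useful to know which other error distributions allow it.

## Appendix A: Bounds for Arbitrary Priors

The positive constants $c$ and $C$ may change from line to line. They are absolute in Appendices A, B and D. In Appendices C and E they may depend on the fixed prior and on the range of the standard errors.

**Lemma A.1.** *For $\sigma=1$ and any prior, $m'$ is the posterior variance, and*

*(i) $f(x-t)\ge f(x)e^{t\lambda(x)-t^2/2}$ for all real $t$;*

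*(ii) $\lambda^2+m'\le2\log(1/f)$, and $\sqrt{2\log(1/f)}$ is 1-Lipschitz;*

*(iii) $\mathbb P(|\lambda(X)|>t)\le\sqrt2\,e^{-t^2/4}$ for $t\ge0$;*

*(iv) $f(x)\le C(1+|\lambda(x)|)S(x)$.*

*Proof.* The function $\log f(x)+x^2/2$ is the logarithm of a Laplace transform. Its first derivative is $m$ and its second is the posterior variance. Convexity gives (i), and integrating (i) over $t<0$ gives (iv).

We have $\lambda(x)=\mathbb E(Z\mid X=x)$ and $\lambda(x)^2+m'(x)=\mathbb E(Z^2\mid X=x)$. Since $\mathbb E(e^{Z^2/2}\mid X=x)=(2\pi)^{-1/2}/f(x)$, Jensen's inequality gives the bound in (ii). The Lipschitz claim follows by differentiation. Finally, $\mathbb Ee^{\lambda(X)^2/4}\le\mathbb Ee^{Z^2/4}=\sqrt2$, which gives (iii). ∎

In particular, if $f(x)\ge1/(2n)$, then $|\lambda|\le C\sqrt\ell$ and $m'\le C\ell$ on $[x-1,x+1]$.

**Lemma A.2.** *Let $\sigma=1$, $K\ge1$ and $N\le n$. Suppose that $|\sqrt{NP_H(I)}-\sqrt{NP_G(I)}|\le K$ for all intervals $I$. If*
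$$\eta=\Big(\frac{K^2\sqrt\ell}{Nf_G(x)}\Big)^{1/3}$$
*is below a suitable absolute constant, then $|f_H(x)/f_G(x)-1|\le C\eta$.*

*Proof.* Let $I$ contain $x$ and have length $w=\eta/\sqrt\ell$. Since $f_G(x)\ge1/n$, the preceding remark gives $P_G(I)=wf_G(x)(1+O(\eta))$. Thus $NP_G(I)\ge K^2/(2\eta^2)$, and so $P_H(I)=P_G(I)(1+O(\eta))$.

Some $y\in I$ therefore has $f_H(y)=P_H(I)/w=f_G(x)(1+O(\eta))\ge1/(2n)$. The same remark, applied to $H$, gives $f_H(x)=f_H(y)(1+O(\eta))$. ∎

**Proof of Theorem 2.1.** (i) Let $U$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Chernoff's bound and the inequality $u\log(u/\mu)-u+\mu\ge(\sqrt u-\sqrt\mu)^2$ give
$$\mathbb P(|\sqrt U-\sqrt\mu|>t)\le2e^{-t^2}.$$

For each $i$, divide the line into $n_i$ intervals of equal $P_{G,\sigma_i}$-probability. Apply the bound with $t=2\sqrt\ell$ to $N_i$ of every union of consecutive cells. There are at most $n^3$ cases, so all the bounds hold with probability at least $1-2/n$. Any interval lies between two such unions, the smaller possibly empty, whose expected counts differ from its own by at most 2. As $\kappa>t+\sqrt2$, it follows that $G\in\mathcal H$.

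Now fix $i$ and rescale so that $\sigma_i=1$. For an integer $d\ge1$, let
$$B_{i,d}=\{x:\lambda(x)\ge d,\ n_iS(x-d)\le e^{d^2/4}\}.$$
On this set $f(x)\le e^{-d^2/2}f(x-d)$, by Lemma A.1(i). Since $S(X_i)$ is uniform,
$$\mathbb P(X_i\in B_{i,d})\le e^{-d^2/2}\,\mathbb P\big(n_iS(X_i)\le e^{d^2/4}\big)\le e^{-d^2/4}/n_i.$$
The sum over $i$ and $d\ge4\sqrt{\log\ell}$ is at most $C\ell^{-3}$.

Let $\mathcal E$ be the event that $G\in\mathcal H$ and $X_i\notin B_{i,d}$ for all these $i$ and $d$. On $\mathcal E$, the definition of $d_i$ gives $n_iS(X_i-d_i)\le e^{d_i^2/4}$, so $\lambda(X_i)<d_i$. Both terms in $L_i$ are therefore at most $M_i$.

(ii) Again let $\sigma_i=1$, and work on $\mathcal E$. Every $H\in\mathcal H$ satisfies the hypothesis of Lemma A.2 with $N=n_i$ and $K=2\kappa$.

Suppose that $n_if_G(x)\ge C_1\ell^{9/2}\varepsilon^{-6}$. Take $t=c\varepsilon/\ell$, with $c$ small enough that $m_G(x-t)\ge m_G(x)-\varepsilon/2$ and $f_G(x-t)\ge f_G(x)/2$. Lemma A.2 gives $|\log(f_H/f_G)|\le CC_1^{-1/3}\varepsilon^2/\ell$ at both $x$ and $x-t$. As $m_H-m_G$ is the derivative of $\log(f_H/f_G)$,
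$$m_H(x)\ge\frac1t\int_{x-t}^xm_H\ge\frac1t\int_{x-t}^xm_G-CC_1^{-1/3}\varepsilon\ge m_G(x)-\varepsilon$$
when $C_1$ is a large enough constant.

A unit counted in (ii) must therefore have $n_if_G(X_i)<C_1\ell^{9/2}\varepsilon^{-6}$. It also has $X_i\le\xi+C\sqrt\ell$, because $d_i\le C\sqrt\ell$. Unless $|\lambda(X_i)|>3\sqrt\ell$, it has $X_i\ge\xi-3\sqrt\ell$. Its probability of being counted is thus at most $C\ell^5\varepsilon^{-6}/n_i+\sqrt2\,n^{-9/4}$. Summing over $i$ finishes the proof. ∎

## Appendix B: Ranking Thresholds

We use the following standard facts (see Lovász and Vempala, 2007, Section 5). A log-concave density $g$ with mean 0 and variance 1 satisfies
$$g(0)\ge c,\qquad g(y)\le Ce^{-c|y|},\qquad\int_0^\infty g\ge1/e.\tag{1}$$
If $G$ is log-concave, then so are the posteriors and the marginal densities. In that case $\lambda$ is non-decreasing and $0<m'\le1$.

**Proof of Lemma 3.1.** With $y=\theta-\xi$, the isotaxis is defined by
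$$\int ye^{\lambda y-py^2/2}\,dG=0.$$
For each $p>0$ this has a unique solution $\lambda$. The partial derivatives of the left side in $\lambda$ and $p$ are $\mu_2$ and $-\mu_3/2$, times a common positive factor. The implicit function theorem gives the formula.

For log-concave $G$, (1) gives $|\mu_3|\le C\mu_2^{3/2}$, and $\mu_2=\sigma^2m'\le1/p$. Hence $|d\lambda/dp|\le Cp^{-1/2}$, and we integrate. ∎

**Proof of Lemma 3.2.** Let $\nu_H$ be the measure $\phi(x-\theta)\,dH(\theta)/f_G(x)$, written in the variable $y=\theta-\xi$. Put
$$A_H(z)=\int e^{zy}\,d\nu_H(y).$$
This function is entire, and $|A_H(z)|\le A_H(\operatorname{Re}z)$. For real $z$,
$$A_H(z)=\frac{f_H(x+z)}{f_G(x)}\,e^{z\lambda_G(x)+z^2/2}.\tag{2}$$
Also $A_G(0)=1$, $A_G'(0)=0$ and $m_H(x)-\xi=A_H'(0)/A_H(0)$.

*Step 1: the Taylor coefficients at $-D$ nearly agree.* Let $\Delta=A_H-A_G$. By (2) and the hypotheses, $|\Delta|\le e^{-114D^2}$ on $[-3D/2,-D/2]$, and $|\Delta|\le3e^{6D^2}$ on the vertical strip over this interval.

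The map $w\mapsto-D+\frac D8(w+w^{-1})$ sends $|w|=1$ into the interval and $|w|=3$ into the strip. By Hadamard's three-circles theorem, $|\Delta|\le2e^{-54D^2}$ on the image of $|w|=\sqrt3$. This image is an ellipse enclosing the disc $|z+D|\le D/8$. We apply Cauchy's estimates to $\Delta$ on this disc, and to $A_G$ on $|z+D|\le2D$:
$$\frac{|\Delta^{(j)}(-D)|}{j!}\le2e^{-54D^2}\Big(\frac8D\Big)^j,\qquad\frac{|A_G^{(j)}(-D)|}{j!}\le\frac{e^{6D^2}}{(2D)^j}.$$

*Step 2: extrapolation to 0.* Let $T_rF=\sum_{j\le r}F^{(j)}(-D)D^j/j!$, where $20D^2\le r\le20D^2+3$. We have $8^r\le Ce^{42D^2}$ and $2^{-r}\le e^{-13.8D^2}$. The first estimate of Step 1 bounds $T_r\Delta$ and $T_r(\Delta')$. The second bounds the tails of the Taylor series of $A_G$ and $A_G'$ about $-D$, evaluated at 0. For large $D$, they give
$$|T_rA_H-1|\le e^{-7D^2},\qquad|T_r(A_H')|\le e^{-7D^2}.$$

*Step 3: the signs of the remainders.* With $Q_r(t)=\sum_{j\le r}t^j/j!$, we have
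$$T_rA_H=\int e^{-Dy}Q_r(Dy)\,d\nu_H,\qquad T_r(A_H')=\int ye^{-Dy}Q_r(Dy)\,d\nu_H.$$
The difference $e^t-Q_r(t)$ has the sign of $t^{r+1}$, and $\nu_H$ is a positive measure. Taking $r$ odd gives $A_H(0)\ge T_rA_H\ge1/2$. Taking $r$ even gives $A_H'(0)\ge T_r(A_H')\ge-e^{-7D^2}$. This proves (i).

For even $r$, $Q_r$ is positive everywhere, and $e^{-t}Q_r(t)\ge1$ for $t\le0$. For $0\le t\le8D^2$,
$$1-e^{-t}Q_r(t)\le2^{-r}e^t\le e^{-5D^2}.$$
Hence $(1-e^{-5D^2})\,\nu_H((-\infty,8D])\le T_rA_H\le1+e^{-7D^2}$, which proves (ii). ∎

## Appendix C: Agreement with the Oracle

This appendix proves Theorem 2.2. All estimates are uniform in $\sigma\in[\sigma_-,\sigma_+]$.

### C.1 The posterior near the top in cases (a) and (b)

In case (b), $-\log\bar G(\theta)/(\theta\sqrt{\log\theta})\to\infty$, so $\ell/(q_n\sqrt{\log q_n})\to\infty$. Considering $q_n\le\sqrt\ell$ and $q_n>\sqrt\ell$ separately gives $\Lambda^2/\log\ell\to\infty$. In both cases, therefore, every power of $\ell$ is $e^{o(\Lambda^2)}$.

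Define $x_\sigma$ by $S_\sigma(x_\sigma)=n^{-1/2}$. Restricting $G$ to a bounded interval of positive mass shows that $x_\sigma\ge c\sqrt\ell$. Put $\xi_n=\min_\sigma m_\sigma(x_\sigma)$. Then $\xi_n$ is bounded below, and $\mathbb P(M_i>\xi_n)\ge n^{-1/2}$ for every $i$. Let
$$W_\sigma=\{x\le\ell:\ m_\sigma(x)>\xi_n,\ \sigma|\lambda_\sigma(x)|\le3\sqrt\ell\}.$$
Write $Y=\theta-m_\sigma(x)$. We claim that for some $c_1>0$, uniformly over $x\in W_\sigma$,
$$\sigma\lambda_\sigma(x)\ge c_1\Lambda,\tag{3}$$
$$\log\mathbb E(e^{zY/\sigma}\mid X=x)\le z^2/2+o(\Lambda^2)\qquad(|z|\le c_1\Lambda),\tag{4}$$
$$m_\sigma'(x)\ge e^{-o(\Lambda^2)}.\tag{5}$$

*Case (a).* Write the limit in the hypothesis as $1/(2u)$, where $u\ge0$, and put $v=u+\sigma^2$. As $x\to\infty$,
$$\log f_\sigma(x)=-x^2/(2v)+o(x^2).\tag{6}$$
For $u>0$, the upper bound follows by summing over unit intervals of $\theta$, since the minimum of $\theta^2/(2u)+(x-\theta)^2/(2\sigma^2)$ is $x^2/(2v)$. The lower bound follows from
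$$G\big((t,(1+\varepsilon)t]\big)=e^{-t^2/(2u)+o(t^2)}$$
at $t=ux/v$, for each fixed $\varepsilon>0$. For $u=0$, use the upper bound with arbitrarily small positive $u$, and obtain the lower bound from a bounded interval of positive mass.

By convexity of $\log f_\sigma(x)+x^2/(2\sigma^2)$, (6) implies $\lambda_\sigma(x)\sim x/v$. By (2) and (6),
$$\log\mathbb E(e^{zY/\sigma}\mid X=x)\le z^2/2+o(x^2)\qquad(|z|\le x/(2\sigma)).\tag{7}$$

We next show that $\mu_2\ge e^{-o(x^2)}$. If $u=0$, take two separated bounded intervals of positive prior mass. By (6), each has posterior probability at least $e^{-o(x^2)}$. If $u>0$, then $m_\sigma(x)\sim t=ux/v$. The interval $((1-2\varepsilon)t,(1-\varepsilon)t]$ is eventually at distance at least 1 from $m_\sigma(x)$. It has posterior probability at least $e^{-(C\varepsilon+o(1))x^2}$, and $\varepsilon$ is arbitrary.

For fixed small $\varepsilon$, (7) with $z=\pm\varepsilon x/\sigma$ gives
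$$\mathbb E(|Y|^31_{|Y|>\varepsilon x}\mid X=x)\le e^{-c\varepsilon^2x^2}$$
for large $x$. Hence $|\mu_3|/\mu_2=o(x)=o(\lambda_\sigma(x))$.

The isotaxis at level $\xi_n$ passes through some point $(x_\sigma,\sigma)$, where $\lambda\ge c\sqrt\ell$. Along it, $x=\xi_n+\sigma^2\lambda$ is large whenever $\lambda$ is large, and then Lemma 3.1 gives $d\log\lambda/dp=o(1)$. So $\lambda\ge c\sqrt\ell$ and $x\ge c\sqrt\ell$ on this isotaxis for all $\sigma\in[\sigma_-,\sigma_+]$. It follows that $W_\sigma\subset[c\sqrt\ell,C\sqrt\ell]$, and the estimates above give (3)–(5).

*Case (b).* We have $x_\sigma\le q_n+2\sigma_+\sqrt\ell$. By Lemma A.1(iv), either $\lambda_\sigma(x_\sigma)\ge\sqrt\ell$ or $f_\sigma(x_\sigma)\le n^{-1/3}$. In the second case, log-concavity gives
$$\lambda_\sigma(x_\sigma)\ge\frac{\log f_\sigma(0)-\log f_\sigma(x_\sigma)}{x_\sigma}\ge c\Lambda.$$
By Lemma 3.1, $\lambda$ changes by $O(1)$ along the isotaxis at level $\xi_n$. Since $\lambda_\sigma$ is non-decreasing, (3) follows. The bound $m'\le1$ gives (4) with no error term.

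For (5), note that $\xi_n\to\infty$, since $G$ is unbounded above. The prior density $g$ is therefore non-increasing on $[m-1,m]$, where $m=m_\sigma(x)$. Thus
$$f_\sigma(x)\ge g(m)\int_0^1\phi_\sigma(x-m+t)\,dt\ge c\,\ell^{-1/2}g(m)\phi_\sigma(x-m).$$
So the posterior density at its own mean is at most $C\sqrt\ell$. By (1), the posterior variance is at least $c/\ell$, which proves (5).

### C.2 Completion of cases (a) and (b)

The upper tail of $G$ is lighter than any exponential, so $\max_iX_i\le\ell$ with probability tending to one. Together with Lemma A.1(iii), this shows that with probability tending to one, every unit with $M_i>\xi_n$ has $X_i\in W_{\sigma_i}$.

Since $W_\sigma\subset[-C,\ell]$,
$$\sum_i\mathbb P\big(X_i\in W_{\sigma_i},\ n_i\sigma_if_{\sigma_i}(X_i)<\ell^{-4}\big)\le C\ell^{-3}\sum_i1/n_i\to0.$$
We may therefore assume that $\mathcal E$ holds, and that every unit with $M_i>\xi_n$ has $X_i\in W_{\sigma_i}$ and $n_i\sigma_if_{\sigma_i}(X_i)\ge\ell^{-4}$.

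*Accuracy.* Take such a unit, and rescale so that $\sigma_i=1$. Let $D=\delta\Lambda$, where $\delta=\min(c_1,1)/2000$. By (3) and Lemma A.1(i),
$$n_if(X_i-t)\ge\ell^{-4}e^{c_1\Lambda D/4}\ge\ell^{-4}e^{500D^2}\qquad(D/2\le t\le3D/2).$$
For large $n$, Lemma A.2 gives $|f_H/f_G-1|\le e^{-120D^2}$ at these points, for every $H\in\mathcal H$. Condition (4) supplies the other hypothesis of Lemma 3.2. Returning to the original scale, we obtain
$$0\le M_i-L_i\le\epsilon_n:=\sigma_+e^{-D^2}\qquad\text{whenever }M_i>\xi_n.\tag{8}$$

*Gaps.* Let $k=\lfloor e^{D^2/3}\rfloor$. The $M_i$ have continuous distributions, and $2k+2<\sqrt n$. We can therefore choose $\xi>\xi_n$ with $\sum_i\mathbb P(M_i>\xi)=2k+2$. By Chebyshev's inequality, at least $k+1$ units have $M_i>\xi$ with probability tending to one.

The density of $M_j$ at $m(x)$ is $f(x)/m'(x)$. By Lemma A.1(iv) and (5), this is at most $e^{o(\Lambda^2)}\mathbb P(M_j>\xi)$ when $x\in W_{\sigma_j}$ and $m(x)>\xi$. By independence, the expected number of pairs $i\ne j$ with $X_j\in W_{\sigma_j}$ and $\xi<M_i\le M_j\le M_i+\epsilon_n$ is at most
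$$\epsilon_n\,e^{o(\Lambda^2)}(2k+2)^2\to0.$$

So with probability tending to one, the $k+1$ largest $M_i$ are separated by more than $\epsilon_n$. Since (8) holds and $L_j\le M_j$ for all $j$, the first $k$ places agree. This proves the theorem in cases (a) and (b), with $\gamma=\delta^2/3$.

### C.3 Case (c)

Fix $B>0$. Define $u$ by $n\bar G(u)=B$, and put $t=\sqrt{\log\ell}$. Since $h\to0$, we have $u\ge\ell$ for large $n$, and
$$\bar G(u-y)\le Ce^y\bar G(u)\qquad(y\ge0).\tag{9}$$
With probability tending to one, the following three statements hold for all $j$.

1. $M_j\le\max(u,X_j)+t$. A violation implies $\mathbb E\big((\theta_j-\max(u,X_j))_+\mid X_j\big)>t$. The variable inside is at most $\sigma_+|Z_j|1_{\theta_j>u}$. By Markov's inequality, the total probability of a violation is at most $\sigma_+B/t$.

2. $X_j\le\max(u,\theta_j)+t$. A violation requires $\sigma_jZ_j>t$ and $\theta_j>u-\sigma_jZ_j$. By (9), the total probability is at most $CB\,\mathbb E(e^{\sigma_+|Z|}1_{\sigma_+|Z|>t})$.

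3. $X_j\ge\theta_j-t$ whenever $\theta_j>u$. Here the total probability of a violation is at most $B\,\mathbb P(\sigma_+|Z|>t)$.

Let $d=\lceil4t\rceil$. If $\theta_j>u$, then (9) gives $n_jS_{\sigma_j}(X_j-d\sigma_j)\le CBe^{Ct}=O(\ell)$. On $\mathcal E$, the left side of the inequality defining $d_j$ is then $O(\ell)$, while $e^{d^2/4}\ge\ell^4$. Hence $d_j=d$, and
$$\theta_j-Ct\le L_j\le M_j\le\theta_j+2t.$$
All other units have $L_j\le M_j\le u+2t$.

The variables $-\log\bar G(\theta_j)$ are standard exponential, so the top $k$ gaps between them have distributions that do not depend on $n$. Also $\sup_{\theta\ge u}h(\theta)=o(1/t)$. On the event that at least $k+1$ of the $\theta_j$ exceed $u$, their top $k$ gaps, divided by $t$, therefore tend to infinity in probability. Both rankings then begin with the true top $k$ units in their true order. The limiting probability of this event tends to one as $B\to\infty$. ∎

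## Appendix D: Loss Calculations

**Proof of Theorem 2.3.** Shift and scale so that $G$ has mean 0 and variance 1. By (1) and Jensen's inequality, $\mathbb Ee^{c|M_i|}\le C$, and so $\mathbb E\max_iM_i^2\le C\ell^2$. In particular, we may assume that $n$ is large. Let $\mathcal P=\{i:\sigma_i\le\ell\}$.

*Noisy units.* We have
$$m_\sigma(x)=\frac{\mathbb E\big(\theta e^{\theta x/\sigma^2-\theta^2/(2\sigma^2)}\big)}{\mathbb E\big(e^{\theta x/\sigma^2-\theta^2/(2\sigma^2)}\big)}.$$
By (1), this is bounded by $C$ in absolute value when $\sigma\ge1$ and $|x|\le c\sigma^2$. As $m_\sigma$ is 1-Lipschitz,
$$\mathbb E\max_{i\notin\mathcal P}|M_i|\le C+\sum_{i\notin\mathcal P}\mathbb E(|X_i|-c\sigma_i^2)_+\le C+Cne^{-c\ell^2}\le C.\tag{10}$$

*Decay of the oracle's counts.* By (1), there is an absolute $b>0$ with $g(b)\le e^{-2}g(0)$. Log-concavity then gives $g(\theta)\le e^{-2}g(\theta-b)$ for all $\theta\ge b$. If $m_\sigma(x)=\xi\ge b$, then (1), applied to the posterior, gives
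$$e^{-1}f_\sigma(x)\le\int_\xi^\infty\phi_\sigma(x-\theta)g(\theta)\,d\theta\le e^{-2}f_\sigma(x-b).$$
Hence $\lambda_\sigma\ge1/b$ on $[x,\infty)$, and $\mathbb E(X-x\mid X>x)\le b$. Since $m'\le1$, it follows that $\mathbb E(M_i-\xi)_+\le b\,\mathbb P(M_i>\xi)$ for all $\xi\ge b$.

Define
$$V(\xi)=\sum_{i\in\mathcal P}\mathbb P(M_i>\xi),\qquad\Psi(\xi)=\sum_{i\in\mathcal P}\mathbb E(M_i-\xi)_+.$$
We have shown that $\Psi\le bV=-b\Psi'$ on $[b,\infty)$. Therefore
$$\Psi(\xi+t)\le bV(\xi)e^{-t/b}\qquad(\xi\ge b,\ t\ge0).\tag{11}$$

*Few precise units.* Put $T=\ell^{14}$, and suppose that $|\mathcal P|\le Tk$. For any set $J$ of $k$ units and any $t\ge0$,
$$\frac1k\sum_{i\in J}|M_i|\le t+\frac1k\sum_{i\in\mathcal P}(|M_i|-t)_++\max_{i\notin\mathcal P}|M_i|.$$
The right side has expectation at most $t+CTe^{-ct}+C$. This is $O(\log\ell)$ for $t=C\log T$. Applying the bound to both rankings gives the theorem in this case.

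*Many precise units.* Suppose that $|\mathcal P|>Tk$. Chebyshev's inequality gives $V(-2)\ge3|\mathcal P|/4$. So there is $\xi\in[-2,C\ell]$ with $V(\xi)=Tk/2$.

Let $t=\max(\xi,b)+b\log T$. By (10) and (11), the oracle's expected average is at most
$$t+\Psi(t)/k+C\le\xi+C\log\ell.$$

Except with probability $C/T$, at least $Tk/4$ units of $\mathcal P$ have $M_i>\xi$. Apply Theorem 2.1 with $\varepsilon=1/\ell$, followed by Markov's inequality. Except with probability $C\ell^{-2}$, the event $\mathcal E$ holds and at most $Tk/8$ of these units have $L_i<\xi-1$. At least $k$ units then have $L_i\ge\xi-1$, so every selected unit has $M_i\ge L_i\ge\xi-1$.

By the Cauchy–Schwarz inequality, the exceptional event costs at most $C\ell\cdot\ell^{-1}=C$ in expectation. The rule's expected average is therefore at least $\xi-C$. ∎

**Proof of Proposition 2.4.** Put $Y_i=X_i-\sigma_i^2-\ell$. The posterior of $\theta_i-\ell$ is $N(Y_i,\sigma_i^2)$, restricted to $[-\ell,\infty)$ under $G_0$ and to $[-\ell,0]$ under $G_1$.

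Let $F$ be the event that exactly one unit in each group has $1\le Y_i/\sigma_i\le1.1$, and that all other units have $Y_i\le-3$. Under $G_1$, $n$ times the density of $Y_i$ converges in $L^1([-3,\infty))$ to the positive function
$$y\mapsto\int_0^\infty e^t\phi_{\sigma_i}(y+\sigma_i^2+t)\,dt.$$
By the Poisson limit theorem, $\mathbb P_1(F)$ has a positive limit.

On $F$, consider the values $M_i-\ell$, up to errors $o(1)$. The other units have values at most $-3$ under both priors. Under $G_0$, the distinguished noisy unit has value at least 2, and the precise one has value at most $1.1$.

A $N(y,1)$ variable conditioned to be negative has mean $-0.525\ldots$ at $y=1$, and this mean is increasing and 1-Lipschitz in $y$. So under $G_1$, the precise unit has value at least $-0.53$, and the noisy one has value at most $-0.85$.

Thus on $F$ the two oracles choose different units, each by a margin of at least $0.3$. Let $e_j$ be the probability under $G_j$ that $F$ occurs and the rule misses the winner of the $G_j$-oracle. As measures, $\mathbb P_0\ge(1-1/n)^n\mathbb P_1\ge\mathbb P_1/4$. Hence $4e_0+e_1\ge\mathbb P_1(F)$. Since $R_1\ge0.3e_j$ under $G_j$, the result follows. ∎

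## Appendix E: Non-parametric Prior

We use two known properties of the NPMLE. The first is the optimality condition
$$\sum_{i=1}^n\frac{\phi_{\sigma_i}(X_i-\theta)}{f_{\hat G,\sigma_i}(X_i)}\le n\qquad\text{for all }\theta\tag{12}$$
(Soloff et al., 2021, Lemma 1). The second is that, for a normal true prior and standard errors in a fixed compact subset of $(0,\infty)$,
$$\sum_{i=1}^n\int\Big(\sqrt{f_{\hat G,\sigma_i}}-\sqrt{f_{G,\sigma_i}}\Big)^2=O_P(\ell^C)\tag{13}$$
(Jiang, 2020; Soloff et al., 2021, Theorem 6 and Corollary 7).

**Proof of Theorem 4.1.** Let $N$ be the number of noisy units. Write $f,m$ and $\hat f,\hat m$ for the true and fitted functions at standard error 1. Put $v=1+\tau^2$ and $\beta=(s^{-2}-1)/2$. Define $x_0$ by $NS(x_0)=1$, and set
$$\lambda_0=x_0/v\sim\sqrt{2\ell/v},\qquad\xi=m(x_0)=\tau^2\lambda_0,\qquad D=\delta\lambda_0,\qquad a=\frac{(\tau^2+s^2+s^2\beta\delta/4)^2}{(\tau^2+s^2)v}.$$
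As $\delta\to0$, $a$ tends to $(\tau^2+s^2)/v<1$. Fix $\delta\le1/2000$ small enough that $a<1$ and $n^{a-1}=o(e^{-D^2})$. Mills' ratio gives $Nf(x_0)\sim\lambda_0$.

By (13) and the triangle inequality in $L^2(I)$, with probability tending to one $\hat G$ satisfies the hypothesis of Lemma A.2 with $K$ a power of $\ell$. We work on this event.

*Step 1: fitted means of the precise units.* Let $\nu$ be the measure $\phi(x_0-\theta)\,d\hat G(\theta)/f(x_0)$, written in the variable $y=\theta-\xi$. For $j=1,2,3$ we have $Nf(x_0-j)\ge e^{\lambda_0/2}$. Lemma A.2 and (2) then give
$$\int e^{-jy}\,d\nu\to e^{\tau^2j^2/(2v)}.$$
So the measure $e^{-2y}\,d\nu$ has mass bounded below, and its integral of $e^{|y|}$ is bounded above. It follows that
$$\nu([-C,C])\ge c,\qquad\int\max(-y,0)\,d\nu\le C.\tag{14}$$
Lemma A.1(i) gives $\hat f(x_0)\le CP_{\hat G,1}([x_0-1,x_0+1])$. The interval bound then gives $\nu(\mathbb R)=\hat f(x_0)/f(x_0)\le e^{C\sqrt\ell}$.

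Let $x_1=\xi+s^2(\lambda_0+\beta D/2)$. At $x_1$ and standard error $s$, the fitted posterior of $y$ is proportional to $e^{\beta Dy/2-\beta y^2}\,d\nu$. By (14), its normalising constant is at least $e^{-CD}$. The region $y>D$ contributes at most $\nu(\mathbb R)De^{-\beta D^2/2}$ to its unnormalised first moment. Therefore
$$m_{\hat G,s}(x_1)\le\xi+D+o(1).$$

By the choice of $a$, the largest precise observation is $\xi+s^2(\lambda_0+\beta D/4)+o_P(\sqrt\ell)$. So with probability tending to one, every precise unit has fitted posterior mean below $\xi+2D$, while the best one has $M_i\ge\xi+cD$.

*Step 2: the largest noisy observation.* Call this observation $x^*$. For a large constant $b$, let
$$F=\{b\le\lambda_0(x^*-x_0)\le b+1\}.$$
Then
$$\mathbb P(F)\to\exp(-e^{-b-1})-\exp(-e^{-b})>e^{-b}/2.$$
On $F$, every noisy unit has $M_i\le\xi+o(1)$. By Step 1, it is enough to prove that
$$\limsup_n\mathbb P\big(F,\ \hat m(x^*)\le\xi+3D\big)\le Ce^{-1.8b}\tag{15}$$
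for large $b$, with $C$ independent of $b$.

Suppose that the event in (15) occurs. Split $\hat f=\hat f_-+\hat f_+$ according to whether $\theta\le\xi+7D$ or $\theta>\xi+7D$.

On $[x_0-5D/2,\,x_0+1-D/2]$ we have $Nf\ge e^{0.4\lambda_0D}\ge e^{800D^2}$. Lemma A.2 therefore verifies the hypothesis on $\hat G$ in Lemma 3.2, at each $x\in[x_0-D,x_0+1]$. The hypothesis on $G$ holds because the true posterior is normal with variance below 1. Since $m(x)\ge\xi-D$ on this interval, Lemma 3.2(ii) gives
$$\hat f_-(x)\le(1+e^{-D^2})f(x)\qquad(x_0-D\le x\le x_0+1).$$

The fitted posterior at $x^*$ is proportional to $e^{(x^*-x_0)y}\,d\nu$. By (14), the negative part of $y$ has mean at most $C$ under it. Its mass on $y>7D$ is thus at most $(3D+C)/(7D)\le1/2$. Hence
$$\hat f_+(x^*)\le\hat f_-(x^*)\le2f(x^*),\qquad\hat f(x^*)\le2\hat f_-(x^*)\le3f(x^*).$$

For $\theta>\xi+7D$ and $x\le x^*$, the logarithmic derivative in $x$ of $\phi(x-\theta)/f(x)$ is $\theta-m(x)\ge6D$. So on $J=[x_0-D,x_0]$,
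$$\hat f(x)\le f(x)(1+\rho(x)),\qquad\rho(x)=e^{-D^2}+2e^{-6D(x_0-x)}.\tag{16}$$

*Step 3: an atom that would increase the likelihood.* Let $d=D/2$, and let $\theta_0=x_0-d$ be the midpoint of $J$. Define
$$U=\frac1N\sum_{i\text{ noisy}}1_J(X_i)\frac{\phi(X_i-\theta_0)}{f(X_i)(1+\rho(X_i))}.$$
This is an average of independent variables that involve neither $\hat G$ nor $b$. We compute its unconditional mean and variance. For $0\le t\le D$ we have $\phi(d-t)\le\phi(d)e^{dt}$ and $f(x_0-t)\ge f(x_0)e^{(\lambda_0-D)t}$. Using also $1/(1+\rho)\ge1-\rho$, we obtain
$$\mathbb EU\ge1-\frac{2\phi(d)}d-e^{-D^2}-2\phi(d)\int_0^\infty e^{(d-6D)t}\,dt\ge1-\frac{C\phi(d)}{\lambda_0},$$
$$\operatorname{Var}U\le\frac{\phi(d)^2}{Nf(x_0)}\int_0^\infty e^{(2D-\lambda_0)t}\,dt\le\frac{C\phi(d)^2}{\lambda_0^2}.$$

Apply (12) at $\theta_0$, keeping only $x^*$ and the noisy observations in $J$. By (16) and the bound on $\hat f(x^*)$,
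$$U+\frac{\phi(x^*-\theta_0)}{3Nf(x^*)}\le\frac nN=1+o(e^{-D^2}).$$
On $F$, the second term on the left is
$$(1+o(1))\frac{\phi(d)}{3\lambda_0}e^{(\lambda_0-d)(x^*-x_0)}\ge\frac{\phi(d)}{4\lambda_0}e^{0.9b}.$$
The event in (15) therefore forces
$$\mathbb EU-U\ge\big(e^{0.9b}/4-C\big)\phi(d)/\lambda_0.$$
Chebyshev's inequality now gives (15).

Choose $b$ so large that $Ce^{-1.8b}<e^{-b}/4$. For all large $n$, with probability at least $e^{-b}/5$, the NPMLE ranks first a noisy unit with $M_i\le\xi+o(1)$, while some precise unit has $M_i\ge\xi+cD$. Since $D$ is of order $\sqrt{\log n}$, the theorem follows. ∎
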